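\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\usepackage{amsmath}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\BC}{B_{\mathrm{CREWS}}}

\begin{document}

\title{Receiver Dropout Is Unbiased: A Short Proof of the CREWS Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Zhou, Huang and Li bound the optimization error of CREWS, a split-learning method with missing receivers and feature replay. Their analysis treats the fresh, replayed and encoder gradients as three biased estimators. For their objective, however, only replay is biased. This observation reduces the proof to two short estimates and one telescoping sum. The resulting bound is term by term at most theirs, has no heterogeneity floor, and does not involve the participation probabilities. It holds in the setting where their argument is valid, in which each block moves while the others are fixed. Read literally as a claim about simultaneous training, their theorem is false, as an eight-receiver example shows. The same short proof covers simultaneous training under joint smoothness, with a learning-rate factor that we show to be necessary.
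\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

In collaborative WiFi sensing, several receivers encode their observations and a server fuses the features that arrive in time. CREWS~\cite{crews} trains such a system by stochastic gradient descent (SGD), adding a replay loss on cached features of absent receivers. Its main theorem~\cite[Theorem~1]{crews} bounds the average squared gradient of the aggregator and the encoders.

The original proof introduces a normalized direction, an effective learning rate, a bias lemma, a variance lemma and a surrogate objective for each receiver. It then proves two separate convergence theorems. Much of this work controls the bias caused by missing receivers. But the objective is already an average over the available set, so that bias has mean zero.

We build the proof on this fact. Our contributions are as follows.
\begin{itemize}
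\item We give a short, self-contained proof of the explicit bound of~\cite{crews} over its whole range of learning rates. None of the auxiliary objects above is needed, nor is the assumption on participation bias.
\item The proof gives more. The heterogeneity term and every factor $1/p_{\min}$ disappear, the replay bias shrinks, and the encoder learning rate may be doubled.
\item We identify the scope of the theorem. As a claim about the complete algorithm under its printed assumptions alone, it is false, and we do not claim that version. We prove the blockwise version and a corrected simultaneous version, and give counterexamples to the stronger readings.
\end{itemize}

\section{Related Work}

\subsection{SGD with Biased Gradients}
Summing a smoothness inequality is the standard route to nonconvex SGD bounds~\cite{gl}. Ajalloeian and Stich~\cite{as} develop it for biased gradients and show that a constant bias leaves an error floor. Both~\cite{crews} and this paper follow that template. It is also well known that parallel block updates need more than blockwise smoothness constants~\cite{rt}. Two of our counterexamples adapt these known effects. Our proof invokes no result from these works.

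\subsection{Learning with Missing Participants}
Han et al.~\cite{han} analyze split federated learning by separating the server and client updates. A different view comes from dropout, which is SGD on a loss averaged over masks~\cite{ss}. Sun et al.~\cite{sun} write down this averaged loss for party-wise dropout. The closest work is that of Valdeira, Wang and Chi~\cite{laser}, who prove convergence of a split model with missing feature blocks through an unbiased estimator of an availability-averaged loss. The unbiasedness idea belongs to this line of work. We apply it to CREWS, and we handle replay by using the fresh-subset error as a classical control variate.

\section{Motivation and Problem Formulation}

This section recalls the recursion analyzed in~\cite[Appendix~C]{crews} and the bound to be proved.

\subsection{Primer on CREWS}
The parameter $\Theta=(\phi,\theta_1,\dots,\theta_K)$ has blocks $j=0,\dots,K$. Block $0$ is the aggregator, and $\nabla_j$ is the gradient in block $j$. Let $\ell(\Theta;\xi,S)$ be the differentiable loss on a sample $\xi$ from a finite dataset when the receivers in $S$ are available. It does not depend on $\theta_k$ for $k\notin S$. Any such convention may be used for $S=\emptyset$. Receiver $k$ is available independently with probability $p_k>0$, and the objective~\cite[Eq.~(4)]{crews} is
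\begin{equation}\label{eq:obj}
 \F(\Theta)=\E_{\xi,S}\,\ell(\Theta;\xi,S).
\end{equation}
Put $D=\F(\Theta_0)-\inf\F$.

Round $t$ draws $(\xi_t,S_t)$ afresh. We write $\E_t$ for expectation given the earlier rounds. Let $g_1^t=\nabla_0\ell(\Theta_t;\xi_t,S_t)$ be the fresh gradient and $g_2^t$ the replay gradient. The update directions are
\[
 u_0^t=g_1^t+\lambda_tg_2^t,\qquad
 u_k^t=\nabla_k\ell(\Theta_t;\xi_t,S_t)\quad(k\ge1),
\]
so $u_k^t=0$ when $k\notin S_t$. A \emph{run on $J$} starts at $\Theta_0$ and in each round subtracts $\eta_ju_j^t$ from every block $j\in J$. Here $\eta_0=\eta_\phi$ and $\eta_k=\eta_\theta$. As in the analysis of~\cite{crews}, the weights $\lambda_t\in[0,1]$ are treated as deterministic, and the periodic encoder alignment is not part of the recursion.

\subsection{Problem Definition}\label{sec:problem}
A bar over an expression in $t$ denotes its average over $0\le t<T$. Define
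\[
 G_j=\overline{\E\|\nabla_j\F(\Theta_t)\|^2},\qquad
 \Err=G_0+\frac1K\sum_{k=1}^KG_k .
\]
Let $\bar p$ and $p_{\min}$ be the mean and minimum of the $p_k$. For $\eta_\phi\le1/(2L_1)$ and $\eta_\theta\le1/(4L_2)$, the explicit form of the theorem~\cite[Appendix~C.5]{crews} is $\Err\le\BC$, where
\begin{equation}\label{eq:target}
\begin{split}
 \BC={}&\frac{2D}{\eta_\phi T}+\frac{4D}{\eta_\theta p_{\min}T}
 +\overline{(1-2\nu\lambda_t+\lambda_t^2)}\,\sigma_1^2\\
 &+2L_1\eta_\phi\,\overline{(1+\lambda_t^2)}\,\sigma_B^2\\
 &+\frac{\bar p}{p_{\min}}
 \bigl[2\sigma_2^2+2L_2\eta_\theta(\sigma_B^2+2\sigma_2^2)\bigr].
\end{split}
\end{equation}
The remaining constants are defined in Section~\ref{sec:ass}.

The original proof telescopes the objective as a function of one block and ignores the motion of the others. The claim therefore has two readings. In the \emph{blockwise} reading, which that proof supports, $G_j$ is measured in the run on $\{j\}$. In the \emph{simultaneous} reading, all $G_j$ are measured in the run on $\{0,\dots,K\}$. One argument will treat both.

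\section{Convergence Analysis}

\subsection{Assumptions}\label{sec:ass}
For $i=1,2$, let $\Delta_i^t=\E_t[g_i^t\mid S_t]-\nabla_0\F(\Theta_t)$.

\begin{assumption}\label{ass}
The following hold along the runs considered, for all $t$, $i\in\{1,2\}$ and $k\ge1$.

(i) Smoothness and Noise. $\F$ is $L_1$-smooth in $\phi$ and $L_2$-smooth in each $\theta_k$, and
\begin{gather*}
 \E\|g_i^t-\nabla_0\F(\Theta_t)\|^2\le\sigma_B^2,\\
 \E\bigl[\mathbb I[k\in S_t]\,\|u_k^t-\nabla_k\F(\Theta_t)\|^2\bigr]\le\sigma_B^2.
\end{gather*}

(ii) Subset Bias. $\E\|\Delta_i^t\|^2\le\sigma_1^2$.
\end{assumption}

This follows from parts (i) and (ii) of~\cite[Assumption~1]{crews}, whether or not the encoder noise there is conditioned on $k\in S_t$. Part (iii) of that assumption is
\begin{equation}\label{eq:iii}
 \E\bigl\|\E_t[u_k^t\mid k\in S_t]-\nabla_k\F(\Theta_t)\bigr\|^2\le\sigma_2^2,
\end{equation}
and our theorem does not use it.\footnote{One could instead center the encoder noise at $\E_t[u_k^t\mid k\in S_t]$. Then \eqref{eq:iii} gives our encoder condition with $\sigma_B^2+\sigma_2^2$ in place of $\sigma_B^2$. Only $\varepsilon_\theta$ below changes, and Corollary~\ref{cor} still holds.}

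\textbf{Complementarity.}
Given $\nu\in(0,1]$, call round $t$ \emph{complementary} if
\begin{equation}\label{eq:comp}
 \E\langle\Delta_1^t,\Delta_2^t\rangle\le-\nu\sigma_1^2 .
\end{equation}
Set $\nu_t=\nu$ in such rounds and $\nu_t=0$ otherwise.

Appendix~C.2 of~\cite{crews} assumes $\E\langle\Delta_1^t,\Delta_2^t\rangle\le-\nu\E\|\Delta_1^t\|^2$. It then bounds $(1-2\nu\lambda_t)\E\|\Delta_1^t\|^2$ by $(1-2\nu\lambda_t)\sigma_1^2$. That step is valid exactly when $2\nu\lambda_t\le1$ or $\E\|\Delta_1^t\|^2=\sigma_1^2$, and the second case gives \eqref{eq:comp}. So the original argument requires that
\begin{equation}\label{eq:valid}
 \text{each round is complementary or has }2\nu\lambda_t\le1 .
\end{equation}

\textbf{Joint smoothness.}
Put $M_0=L_1$ and $M_k=L_2$ for $k\ge1$. Consider the inequality
\begin{equation}\label{eq:smooth}
 \F(\Theta+h)\le\F(\Theta)+\langle\nabla\F(\Theta),h\rangle
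 +\frac12\sum_{j}M_j\|h_j\|^2 .
\end{equation}
For $h$ supported on one block, it is the usual consequence of Assumption~\ref{ass}(i). We call $\F$ \emph{jointly smooth} if it holds for all $h$. This is the case, for example, if $\nabla\F$ is $L$-Lipschitz and $L_1=L_2=L$.

\subsection{Main Result}

\begin{theorem}[Convergence of CREWS]\label{thm}
Let Assumption~\ref{ass} hold, with $\eta_\phi\le1/(2L_1)$ and $\eta_\theta\le1/(2L_2)$. Set
\begin{align*}
 \varepsilon_\phi&=\overline{(1-\nu_t^2)\lambda_t^2}\,\sigma_1^2
  +2L_1\eta_\phi\,\overline{(1+\lambda_t^2)}\,\sigma_B^2,\\
 \varepsilon_\theta&=2L_2\eta_\theta\sigma_B^2 .
\end{align*}
(a) In the blockwise reading,
\[
 \Err\le B:=\frac{2D}{\eta_\phi T}+\frac{2D}{\eta_\theta T}
 +\varepsilon_\phi+\varepsilon_\theta .
\]
(b) In the simultaneous reading, if $\F$ is jointly smooth, then
\[
 \Err\le\rho B,\qquad
 \rho=\max\Bigl\{\frac{\eta_\phi}{K\eta_\theta},\frac{K\eta_\theta}{\eta_\phi}\Bigr\}.
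\]
\end{theorem}

\begin{corollary}[The Original Bound]\label{cor}
Under \eqref{eq:valid}, $B\le\BC$. With no complementarity condition at all, $B\le\BC/(1-\nu^2)$ for every $\nu<1$.
\end{corollary}

Both proofs are in Appendix~\ref{app}. Part (a) recovers \eqref{eq:target} wherever the original argument applies. Part (b) gives the same inequality for simultaneous training when $\eta_\phi=K\eta_\theta$, and gives its $\mathcal O(\cdot)$ form for any fixed ratio $\rho$.

As the learning rates shrink and $T$ grows, only the replay term of $B$ survives, and it vanishes when $\lambda_t=0$. Rare participation costs nothing in this measure because a receiver's weight in $\F$ shrinks in the same proportion as its update frequency.

\section{Ablation of the Hypotheses}\label{sec:ablation}

We now remove four restrictions in turn. All examples have scalar blocks, one sample and $p_k=1$.

\subsection{Simultaneous Updates and Alignment}
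The first two examples lie inside the CREWS architecture. Take two classes, and let $z$ be the mean of scalar features $f_k$. Give the true class the logit $-\log(e^{\psi(z)}-1)$ and the other class the logit $0$, where $\psi(z)>0$. The cross-entropy is then $\psi(z)$. Nothing depends on $\phi$, so $g_1^t=g_2^t=0$, and we may choose $L_1$ and $\eta_\phi$ to make $\rho=1$. Also $\sigma_B=\sigma_1=\sigma_2=0$. The printed theorem therefore predicts $\Err=\mathcal O(1/T)$.

\textbf{Without joint smoothness.}
Let $K=8$, $f_k=\theta_k$ and $\psi(z)=1+32z^2$. Then $\F=1+\frac12(\sum_k\theta_k)^2$, so $L_2=1$. Take $\eta_\theta=1/4$ and start from $\theta_k=1/8$. All encoders alternate together between $1/8$ and $-1/8$, and $\Err=1$ for every $T$. Alignment has no effect because the encoders are equal. This refutes the literal form of~\cite[Theorem~1]{crews}, whatever constants independent of $T$ its $\mathcal O(\cdot)$ hides.

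\textbf{With alignment.}
Every $T_{\mathrm{align}}$ rounds, CREWS moves each encoder a fraction $\mu\in(0,1)$ of the way to their mean. Let $K=2$, $f_1=(\theta_1-1)^2$, $f_2=(\theta_2+1)^2$ and $\psi(z)=1+z$. Then $\F$ is jointly smooth with $L_2=1$. Start from $(1,-1)$ with $\eta_\theta=1/4$. Both kinds of step preserve $\theta_1=-\theta_2\in[0,1]$. After each alignment $\theta_1\le1-\mu$, so both partial derivatives have modulus at least $\mu$. Hence $\liminf_T\Err\ge\mu^2/T_{\mathrm{align}}$.

\subsection{Learning Rates and Complementarity}
In the next two examples $K=1$, and the replay gradient is an oracle constrained only by the assumptions.

\textbf{Without the factor $\rho$.}
Let $\F=r^2/2$, where $r=\theta_1-\delta\phi$ and $0<\delta\le1/2$. It is jointly smooth with $L_1=L_2=2$. Take $g_2^t=g_1^t+5\delta$, $\lambda_t=1/2$, $\eta_\phi=1/4$ and $\eta_\theta=\delta^2/4$, so that \eqref{eq:valid} holds and $\rho=\delta^{-2}$. At $r=1$ we have $u_0^t=\delta$ and $u_1^t=1$, and the update leaves $r$ unchanged. Starting there gives $\Err\ge1$. But $\sigma_1=\sigma_B=5\delta$ and $\sigma_2=0$, so $\lim_T\BC=\mathcal O(1/\rho)$. Linear dependence on $\rho$ is therefore necessary in general.

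\textbf{Without condition \eqref{eq:valid}.}
Let $\F=\phi^2/2$, $g_2^t=\phi_t-2$, $\lambda_t=\nu=1$ and $\sigma_1=\sigma_B=2$. Since $\Delta_1^t=0$, the complementarity condition printed in~\cite{crews} holds. The point $\phi=1$ is fixed, so $\Err=1$ in either reading. Yet $\lim_T\BC=\mathcal O(\eta_\phi+\eta_\theta)$ is arbitrarily small.

\subsection{Constants That Depend on Availability}
A weak form of the printed bound does survive for the complete algorithm, including alignment and random $\lambda_t$. Suppose that every $p_k<1$, that $\lambda_t\le\lambda_*<1$, and that $\ell$ is constant when $S=\emptyset$. On that event $\Delta_1^t=-\nabla_0\F(\Theta_t)$. Moreover, \eqref{eq:obj} gives $\E_t[u_k^t\mid k\in S_t]=\nabla_k\F(\Theta_t)/p_k$. Assumption~\ref{ass}(ii) and \eqref{eq:iii} then yield
\[
 G_0\le\frac{\sigma_1^2}{\prod_k(1-p_k)},\qquad
 G_k\le\frac{p_k^2\,\sigma_2^2}{(1-p_k)^2}.
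\]
Since $1-2\nu\lambda_t+\lambda_t^2\ge(1-\lambda_*)^2$, we get $\Err=\mathcal O(\BC)$ with a constant depending on $\lambda_*$ and the $p_k$. This uses no property of the updates, so it says nothing about the progress of training.

\section{Conclusion}
Missing receivers add noise to CREWS but no bias relative to its objective. Using this fact gives a shorter proof and a sharper bound, and one argument covers both blockwise and simultaneous training. Alignment can pull the encoders away from a minimizer, so an informative guarantee that includes it will need an extra error term or a different objective.

\appendix

\section{Proof of the Convergence Bound}\label{app}

\subsection{Notation and Gradient Structure}
A run of $T$ rounds has finitely many outcomes, so all expectations are finite. Fix a round, drop the superscript $t$, and write $a_j=\nabla_j\F(\Theta_t)$ and $\lambda=\lambda_t$. Differentiating the finite sum \eqref{eq:obj} gives
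\begin{equation}\label{eq:unbiased}
 \E_tg_1=a_0,\qquad \E_tu_k=a_k\quad(k\ge1).
\end{equation}
We bound from below the quantities
\[
 P_j=\E\bigl[2\langle a_j,u_j\rangle-M_j\eta_j\|u_j\|^2\bigr],
 \qquad\text{where }M_j\eta_j\le\tfrac12 .
\]

\subsection{Progress of the Aggregator}
Let $b=\E_tg_2-a_0$. By \eqref{eq:unbiased}, $\E_t\Delta_1=0$, so $b=\E_t[\Delta_2+\nu_t\Delta_1]$. Jensen's inequality, Assumption~\ref{ass}(ii) and the definition of $\nu_t$ give
\[
 \E\|b\|^2\le\E\|\Delta_2+\nu_t\Delta_1\|^2\le(1-\nu_t^2)\sigma_1^2 .
\]
The conditional mean of $u_0$ is $m=(1+\lambda)a_0+\lambda b$. Since the mean minimizes squared error,
\[
 \E\|u_0\|^2-\E\|m\|^2\le\E\|u_0-(1+\lambda)a_0\|^2\le2(1+\lambda^2)\sigma_B^2 .
\]
Completing the square and using $\frac12\|x-y\|^2\le\|x\|^2+\|y\|^2$,
\begin{align*}
 2\langle a_0,m\rangle-\tfrac12\|m\|^2
 &=2\|a_0\|^2-\tfrac12\|\lambda b-(1-\lambda)a_0\|^2\\
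 &\ge\|a_0\|^2-\lambda^2\|b\|^2 .
\end{align*}
Together these give
\begin{equation}\label{eq:agg}
 P_0\ge\E\|a_0\|^2-(1-\nu_t^2)\lambda^2\sigma_1^2
 -2L_1\eta_\phi(1+\lambda^2)\sigma_B^2 .
\end{equation}

\subsection{Progress of the Encoders}
As $u_k=0$ for $k\notin S_t$, Assumption~\ref{ass}(i) gives $\E\|u_k\|^2\le2\E\|a_k\|^2+2\sigma_B^2$. By \eqref{eq:unbiased},
\begin{equation}\label{eq:enc}
 P_k=2\E\|a_k\|^2-L_2\eta_\theta\E\|u_k\|^2
 \ge\E\|a_k\|^2-\varepsilon_\theta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm}}
Let $J$ be a single block in case (a), and the set of all blocks in case (b). In the run on $J$, inequality \eqref{eq:smooth} gives
\[
 \sum_{j\in J}\eta_jP_j\le2\,\E\bigl[\F(\Theta_t)-\F(\Theta_{t+1})\bigr].
\]
Insert \eqref{eq:agg} and \eqref{eq:enc} and average over $t$. The right side telescopes. With $\varepsilon_0=\varepsilon_\phi$ and $\varepsilon_k=\varepsilon_\theta$, we obtain
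\begin{equation}\label{eq:master}
 \sum_{j\in J}\eta_jG_j\le\frac{2D}{T}+\sum_{j\in J}\eta_j\varepsilon_j .
\end{equation}
For $J=\{j\}$ this reads $G_j\le2D/(\eta_jT)+\varepsilon_j$, which gives (a). For (b), the left side of \eqref{eq:master} is at least $\min\{\eta_\phi,K\eta_\theta\}\,\Err$, and the right side is at most $\max\{\eta_\phi,K\eta_\theta\}\,B$. \qed

\subsection{Proof of Corollary~\ref{cor}}
Since $p_{\min}\le\bar p\le1$, only the coefficient of $\sigma_1^2$ needs checking. We have
\[
 1-2\nu\lambda+\lambda^2=(1-\nu^2)\lambda^2+(1-\nu\lambda)^2 .
\]
So the left side is at least $(1-\nu_t^2)\lambda^2$ in a complementary round. It is at least $\lambda^2$ when $2\nu\lambda\le1$. This proves the first claim. For $\nu<1$, the identity gives $\lambda^2\le(1-2\nu\lambda+\lambda^2)/(1-\nu^2)$ in every round, which proves the second. \qed

\end{document}
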